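# Recursive Horn Templates Realize Every NP Growth Rate of Semantic Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a Datalog program and make every ground fact on $m$ constants switchable. The *semantic capacity* $C(m)$ is the logarithm of the number of deductive closures that result. Tiwari et al. showed that transitive closure has capacity $(\frac14+o(1))m^2$. We ask which growth rates an arbitrary program can have.

Call $f$ *admissible* if it is nondecreasing, $f(2m)=O(f(m))$, and "$f(m)\ge v$" is in NP for unary inputs. The VC dimension of every program is admissible and determines the capacity up to a factor $O(\log m)$. Conversely, for every admissible $f$ and every large integer $k$, some program has VC dimension, Littlestone dimension and capacity all equal to $\Theta(m^kf(m))$. The program uses no negation, equality, order or function symbols. It follows that the exponent of the capacity can be transcendental or uncomputable, and need not exist.

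The proof rests on a rigidity theorem. Any sufficiently large irredundant set of facts forces a complete finite field into the model, and the program then computes in that field.

## 1 Introduction

A rule learner can identify a program only up to its consequences. Tiwari et al. [17] therefore measure a template by the class $\Omega$ of closures it can produce. Its capacity $\log_2|\Omega|$ bounds the number of mistakes and equals the minimax log-loss regret. They compute it for two families, finding linear growth for bounded-reach rules and quadratic growth for transitive closure. It is natural to hope for a general law that reads the rate off the rules.

We work in the setting of their second family. A *program* $\Pi$ is a finite set of definite clauses without constants, function symbols or equality. The background consists of its ground instances over $[m]$, and every ground atom is a switchable fact. The contents $\Omega_\Pi(m)$ are then the models of $\Pi$ on $[m]$. We write
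$$C_\Pi(m)=\log_2|\Omega_\Pi(m)|,$$
and $\mathrm{VC}_\Pi(m)$ and $\mathrm{Ldim}_\Pi(m)$ for the two dimensions of this class.

**Standard tools and new results.** Datalog can simulate a Turing machine when it is given a successor relation [14, 4]. Capacity counts all models, however, and nothing supplies them with one. A definite clause cannot demand that an element exist, that two elements differ, or that one of two alternatives hold. Models are closed under substructures and direct products, and both operations can destroy a computation while retaining many facts. We overcome this and obtain:

*(i)* a characterization of the VC growth rates of programs, up to a power of $m$ and constant factors, with each rate also attained as a capacity (Theorem 1);

*(ii)* all capacity exponents above an absolute constant, and programs that have no exponent (Corollaries 1 and 2);

*(iii)* the same conclusions for optimal mistake and regret bounds (Section 5).

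**Related work.** Four lines of work are closest.

**1.** *Speeds of hereditary properties.* The models of a program form a hereditary class, so the jumps found by Terry [16] and by Laskowski and Terry [12] apply. Between the jumps, speeds can oscillate [2, 12]. Those examples are not given by finitely many axioms, and [12, Question 1.7] asks about finitely defined classes. Our classes are finitely defined, Horn and equality-free.

**2.** *Characterizations by computability.* Our statement is in the spirit of Fagin's theorem on spectra [5] and of the Hochman–Meyerovitch theorem on entropies of tilings [10]. Li and Liu [13] encode computation in hypergraph Turán densities, which are leading constants in the dense range. We control the order of growth in a sparse range.

**3.** *Sum-product theory.* We use dependent random choice and the Balog–Szemerédi–Gowers argument [7], Ruzsa's covering argument, and the ratio sets of Bourgain, Katz and Tao [3] and of Glibichuk and Konyagin [9]. Tao [15] treats general rings. We have no ambient ring, so we prove what we need directly.

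**4.** *Reductions.* The passage from NP to independent sets comes from [6, 1]. Our replacement of "false" by a chosen equation is modelled on Friedman's translation [8].

## 2 Preliminaries: models and irredundant sets

If $R$ is a model on $V$ and $\pi:W\to V$ is any map, then the atoms over $W$ whose images lie in $R$ form a model on $W$. We call it the *pullback* of $R$. Restriction is a special case.

A set of atoms is *irredundant* if none of its members is derivable from the others. These are exactly the shattered sets, since a subset of an irredundant set is cut out by its own closure. We use throughout the standard inequalities $\mathrm{VC}\le\mathrm{Ldim}\le C$.

**Example 1.** Reflexivity, symmetry and transitivity define the equivalence relations. The irredundant sets are forests, so $\mathrm{VC}(m)=m-1$, while $C(m)=\Theta(m\log m)$.

**Definition 1.** A function $f$ from positive integers to positive integers is *admissible* if it is nondecreasing, $f(2m)=O(f(m))$, and the language $\{1^m01^v:f(m)\ge v\}$ is in NP.

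Up to constant factors, examples include $\log m$, $m^{\sqrt2}$ and the inverse Ackermann function. So is the largest size of a subset of $[m]$ with no three-term progression.

## 3 Combinatorial Model: Which capacities occur

With binary predicates there is a sharp jump, and transitive closure has the smallest possible leading constant above it.

**Proposition 1 (Binary predicates).** If all predicates of $\Pi$ have arity at most two, then either $C_\Pi(m)=O(m\log m)$, or $\mathrm{VC}_\Pi(m)\ge\lfloor m^2/4\rfloor$ for all $m$.

Our main result describes general arity. All proofs are in Appendix A.

**Theorem 1 (Growth rates of semantic capacity).**

(i) For every program $\Pi$, the function $f=\max(1,\mathrm{VC}_\Pi)$ is admissible, and $C_\Pi(m)=O(f(m)\log m)$.

(ii) For every admissible $f$ and every sufficiently large integer $k$, there is a program $\Pi$ such that
$$\mathrm{VC}_\Pi(m),\ \ \mathrm{Ldim}_\Pi(m),\ \ C_\Pi(m)\ =\ \Theta\big(m^kf(m)\big).$$

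The *exponent* of $\Pi$ is the limit of $\log C_\Pi(m)/\log m$, when it exists.

**Corollary 1 (Exponents).** There is a constant $\alpha_0$ such that a real $\alpha\ge\alpha_0$ is the exponent of a program if and only if it is the limit of a computable sequence of rationals.

**Corollary 2 (No general formula).** Let $g$ be a positive integer. For some program, the upper and lower limits of $\log C_\Pi(m)/\log m$ differ by $g$. Moreover, no algorithm approximates the exponent with error less than $g/2$, even on programs promised to have an integer exponent.

All three results come from one construction. Let $\operatorname{ind}(G)$ denote the independence number of a graph. Loops are allowed, and a vertex with a loop belongs to no independent set.

**Theorem 2 (Graphs to capacities).** For each prime $p$, let $G_p$ be a graph on $\{0,\dots,p-1\}^d$. Suppose that a one-tape machine decides adjacency in time $O(p^b)$, given $p$ and the coordinates in unary. Let $h\ge1$ be nondecreasing, with $h(y)/y^d=O(h(x)/x^d)$ for $y\ge x$, and suppose that $\operatorname{ind}(G_p)=\Theta(h(p))$.

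Then for every integer $k\ge k_0(d,b)$, some program has VC dimension, Littlestone dimension and capacity $\Theta(m^kh(m))$. It is computable from $k$, $d$, the machine and its time bound.

## 4 Algebraic Model: A program that finds its own field

The *size* of an integer polynomial is the larger of its degree and the sum of the absolute values of its coefficients. Choose parameters in this order:

- absolute constants $D_1=100\ll D_2\ll D_3$;
- $j=12d$, and $\eta>0$ small in terms of $d$, with $1/\eta$ an integer;
- an even $n$ such that $\eta n\ge4j+8$ and $6n$ exceeds the arity of every predicate below other than $E$;
- any $K\ge6n$. We will have $k=K+11d$.

For a $12$-tuple $u$, put $\hat u=u_1u_2+u_3u_4+\dots+u_{11}u_{12}$. A $j$-tuple $\bar a$ consists of $d$ such blocks, and $\operatorname{val}(\bar a)$ lists their $d$ values.

**Arithmetic.** For each polynomial $P$ of size at most $D_3$ in $D_3^2$ variables, introduce a predicate of arity $D_3^2$. We write its atoms as $P(\bar x)\equiv0$, and write $P\equiv P'$ for $P-P'\equiv0$.

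**(R1)** An atom whose polynomial is identically zero holds. Also, $P\equiv0\leftarrow P_1\equiv0,\ P_2\equiv0$ whenever $P=Q_1P_1+Q_2P_2$ is an identity among polynomials of size at most $D_3$.

Up to renaming variables, these are finitely many clauses.

**The predicate that carries the capacity.** It is $E(\bar a,t,\bar z)$, where $\bar a$ has length $j$ and $t$ has length $K$. The tuple $t$ consists of $x_1,\dots,x_n$, then $n$ five-tuples $c^1,\dots,c^n$, then $K-6n$ idle coordinates. Put $\sigma(c)=c_1+c_2+c_3-c_4-c_5$. The tuple $\bar z$ has one entry $z_P$ for each polynomial $P$ of the forms
$$a_lx_{2i-1}+x_{2i},\qquad x_i+c^{i'}_s,\qquad \sigma(c^{i}).\tag{1}$$
Let $M$ be a new $j$-ary predicate. Let $\Phi(\bar a,t,\bar z)$ be the conjunction of $M(\bar a)$ and all the atoms $z_P\equiv P$.

**(R2)** $E(\bar a,t,\bar z)$ implies each atom of $\Phi(\bar a,t,\bar z)$.

**(R3)** $E(\bar a,t,\bar z)$ follows from $\Phi(\bar a,t,\bar z)$ together with
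$$E(\bar a',t^\circ,\bar z'),\quad E(\bar a^\circ,t',\bar z''),\quad t^\circ\equiv t,\quad \bar a^\circ\equiv\bar a,\quad (a_l-a_l')(t_i-t'_i)\equiv0\ \ \text{for all }l,i.$$

Over a field, (R3) derives nothing new, because its last condition forces $\bar a=\bar a'$ or $t=t'$. Over a product of rings it makes many facts redundant. So although a Horn clause cannot forbid zero divisors, it can make them cost capacity.

**The checker.** Appendix A.2 gives a program $\Gamma$ that runs over any finite field $Q$. Its input relations are $u=0$, $u+1=v$, $u\ne v$ and a set $S\subseteq Q^d$. It derives $\mathsf{fail}$ exactly when $S$ is not an independent set of $G_p$. Here $p=\operatorname{char}Q$, and the prime field is identified with $\{0,\dots,p-1\}$.

We cannot use $\ne$ or forbid $\mathsf{fail}$, so we translate $\Gamma$. Replace each variable by a $12$-tuple. Give each derived predicate two extra arguments $y,y'$, shared throughout each clause, and put $\tau=y-y'$. Replace the input atoms as follows, with $w$ and $\bar a$ fresh at each occurrence.

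| Input atom | Replacement |
|---|---|
| $u=0$ | $\hat u\,\tau\equiv0$ |
| $u+1=v$ | $(\hat u+1-\hat v)\tau\equiv0$ |
| $u\ne v$ | $((\hat u-\hat v)\hat w-1)\tau\equiv0$ |
| $S(u_1,\dots,u_d)$ | $M(\bar a)$, and $(\hat u_i-\operatorname{val}_i(\bar a))\tau\equiv0$ for all $i$ |

**(R4)** Include the translated clauses and the clause $y\equiv y'\leftarrow\mathsf{fail}(y,y')$.

The program $\Pi$ consists of (R1)–(R4). Its models over $\mathbb F_p$ give the lower bound. For the upper bound we show that, in an arbitrary model, almost every large fibre of a minimal generating set embeds in a finite field on which the checker runs (Proposition 2).

## 5 Adversarial Model: Mistakes and regret

The optimal realizable mistake bound is $\mathrm{Ldim}$. The minimax log-loss regret is $C$ once every atom has been queried. For $T\ge \mathrm{Ldim}$, the minimax agnostic regret lies between constant multiples of $\sqrt{\mathrm{Ldim}\,T}$ and $\sqrt{CT}$ [17, Theorems 5–7]. For the programs of Theorem 1(ii), these three quantities are therefore
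$$\Theta(m^kf(m)),\qquad\Theta(m^kf(m)),\qquad\Theta\Big(\sqrt{m^kf(m)\,T}\Big).$$
The programs behind Corollary 2 also have $\mathrm{Ldim}=\Theta(C)$. Hence no algorithm can determine from the rules the polynomial order of the optimal learning rate.

## 6 Concluding remarks

Up to a power of $m$, the only constraints on the VC dimension of a recursive template are monotonicity, doubling and the existence of short certificates. Every such rate is also a capacity. Closed forms like those of [17] must therefore rely on restrictions of the language, such as the arity bound in Proposition 1.

Two questions remain. Our $k_0$ and $\alpha_0$ are very large, and we do not know the least arity or exponent at which this behaviour begins. We also do not know whether $C_\Pi$ is always within a constant factor of an admissible function. Theorem 1(i) gives a logarithmic factor.

## Appendix A: Full proofs

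### A.1 The binary jump and the necessary conditions (Proposition 1, Theorem 1(i))

*Proof of Proposition 1.* Suppose some model contains $P(a,b)$, $P(a,b')$ and $P(a',b)$ but not $P(a',b')$. Split $[m]$ evenly into $U$ and $W$. For $(u,w)\in U\times W$, send $u$ to $a'$, the rest of $U$ to $a$, $w$ to $b'$, and the rest of $W$ to $b$. The pullback contains every $P$-atom on $U\times W$ except $P(u,w)$. So these $\lfloor m^2/4\rfloor$ atoms are irredundant.

Otherwise, in every model, any two rows of a binary relation are equal or disjoint. Each binary relation then has at most $(m+1)^{2m}$ possible values. ∎

*Proof of Theorem 1(i).* Pulling back along a retraction $[m+1]\to[m]$ gives monotonicity.

Let $r$ be the largest arity and let $m\ge2r$. A random $m$-subset of $[2m]$ contains the arguments of a given atom with probability at least $4^{-r}$. Restricting a shattered set gives $\mathrm{VC}(2m)\le4^r\,\mathrm{VC}(m)$.

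An irredundant set certifies a lower bound on $\mathrm{VC}$, and forward chaining checks it in polynomial time. There are $O(m^r)$ atoms, so the Sauer–Shelah lemma gives the bound on $C$. ∎

### A.2 The checker and the lower bound (Theorem 2)

We use the standard tableau simulation [14, 4]. *An $r$-ary relation on $\{0,\dots,p-1\}$ that a one-tape machine decides in time $O(p^b)$ from unary inputs is defined, uniformly in $p$, by a negation-free program over* $\mathsf{first},\mathsf{next},\mathsf{last}$. *The arities depend only on $r$ and $b$.* Times and tape positions are coded by tuples, and the constant in the time bound affects only the number of predicates.

Over a finite field, $\Gamma$ first derives the elements reachable from $0$ by adding $1$. On them, $\mathsf{first}(u)$ means $u=0$ and $\mathsf{last}(u)$ means $u+1=0$. The relation $\mathsf{next}(u,v)$ means $u+1=v$ and $v\ne0$. The simulation, restricted to these elements, defines the edges of $G_p$. A recursion along $\mathsf{next}$ defines "$u$ differs from each of $0,\dots,v$", and hence "$u$ is outside the prime field".

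Finally, $\Gamma$ derives $\mathsf{fail}$ if a member of $S$ has a coordinate outside the prime field, or if two members of $S$, possibly equal, are adjacent. Its arities depend only on $d$ and $b$, so the same is true of $n$.

For the lower bound, take a prime $p\in[m/2,m]$ and a maximum independent set $S$ of $G_p$. Define a structure on $\mathbb F_p$:

- The atom $P\equiv0$ holds when $P$ evaluates to zero.
- $M(\bar a)$ holds when $\operatorname{val}(\bar a)\in S$.
- For $y=y'$, all translated predicates hold.
- For $y\ne y'$, a translated predicate holds when $\Gamma$ derives the original predicate on the values $\hat u$.
- $E$ is an arbitrary set of tuples satisfying $\Phi$.

Clearly (R1) and (R2) hold. In (R3) we have $\bar a=\bar a'$ or $t=t'$, and $\Phi$ determines $\bar z$, so the head equals a body atom. For $y\ne y'$, each replacement in the table implies the original input atom, and $\mathsf{fail}$ is not derived. For $y=y'$, every head in (R4) is true. Thus the structure is a model.

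It follows that the $p^K|M|$ tuples satisfying $\Phi$ are shattered. Every value $\hat u$ is attained at least $(p-1)p^{10}$ times, so $|M|=\Omega(p^{11d}|S|)$. By monotonicity,
$$\mathrm{VC}_\Pi(m)=\Omega\big(m^{K+11d}h(m)\big).$$

### A.3 Counting all models (Theorem 2)

From now on $m$ is large in terms of the parameters. Call all atoms other than the $E$-atoms *auxiliary*. The auxiliary part of a model can be specified with $O(m^K)$ bits. Fix it.

**Conventions.** Treat the constants as indeterminates. By (R1), whether $P\equiv0$ holds depends only on the polynomial $P$. Also by (R1), congruences can be added and multiplied as usual, provided that all sizes stay below $D_3$.

Every such computation below combines an absolutely bounded number of polynomials of size at most $D_2$. In particular, the bound does not depend on $d,\eta,n,K$ or $m$. We take $D_3$ large enough for all of them. Cardinalities and inclusions of sets of polynomials are understood modulo $\equiv$.

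Let $V\subseteq[m]$ contain one constant from each $\equiv$-class. A polynomial is *named* if it is congruent to a member of $V$.

Choose a minimal set of $E$-atoms that generates the model together with its auxiliary part. To each of these atoms assign the pair $(\bar a,t)\in V^j\times V^K$ of representatives of its first two arguments. Two atoms that satisfy $\Phi$ and have the same pair derive each other by (R3), on using one atom for both $E$-premises. So the set $A$ of assigned pairs determines the model. By (R2), (R3) and minimality, it has two properties.

**(A1)** For $(\bar a,t)\in A$, all polynomials (1) are named, and $M(\bar a^\circ)$ holds for some $\bar a^\circ\equiv\bar a$.

**(A2)** There are no $(\bar a,t),(\bar a',t),(\bar a,t')\in A$ with $\bar a\ne\bar a'$, $t\ne t'$ and $(a_l-a'_l)(t_i-t'_i)\equiv0$ for all $l,i$.

Write $A(t)=\{\bar a:(\bar a,t)\in A\}$.

**Definition 2.** Let $Y\subseteq[m]^j$ have $|Y|\ge m^{3j/4}$, and let $B$ be the set of its coordinates. Call $Y$ *field-like* if there are a field $Q$ of order $q\le m^{1.05}$ and a map $\varphi:B\to Q$ such that:

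- applied coordinatewise, $\varphi$ is injective on $Y$;
- $\operatorname{val}(\varphi(Y))$ is an independent set of $G_p$, where $p=\operatorname{char}Q$.

**Proposition 2 (Rigidity).** Fewer than $m^{K-j}$ tuples $t$ have $|A(t)|\ge m^{3j/4}$ with $A(t)$ not field-like.

We prove this in A.4. To deduce the upper bound we need a standard character estimate.

**Lemma 1.** Let $Q$ be a field of order $q\le m^{1.05}$, and let $B_0\subseteq Q$ have $|B_0|\ge m^{3/4}$. Each element of $Q$ equals $\hat u$ for some $u\in B_0^{12}$. At most $2|B_0|^{11}/q$ such $u$ have a prescribed entry in a prescribed position.

*Proof.* For a nontrivial additive character $\chi$, Cauchy–Schwarz and Parseval give $|\sum_{a,b\in B_0}\chi(ab)|\le|B_0|\sqrt q$. So the number of ways to write an element as a sum of five products differs from $|B_0|^{10}/q$ by at most $(|B_0|\sqrt q)^5$. The relative error is at most $q^{3.5}/|B_0|^5=o(1)$. Apply this after fixing the two factors of one of the six products. ∎

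**Lemma 2.** The number of field-like sets is $2^{O(m^{11d}h(m))}$.

*Proof.* Specifying $Q$, $B$, $\varphi$ and the independent set $S=\operatorname{val}(\varphi(Y))$ takes $O(m^{2d})$ bits. Put $B_0=\varphi(B)$ and $\mu(\beta)=|\varphi^{-1}(\beta)|$. Injectivity on $Y$ gives $|B_0|\ge m^{3/4}$.

The set $Y$ contains at most one preimage of each $\bar\beta\in B_0^j$ with $\operatorname{val}(\bar\beta)\in S$. The number of further bits needed is therefore at most
$$\sum_{\bar\beta}\log_2\Big(1+\prod_l\mu(\beta_l)\Big)\le\sum_{l}\sum_{\bar\beta}\mu(\beta_l)\le jm\,|S|\,\frac{2^d|B_0|^{j-1}}{q^d}.$$
The last step uses Lemma 1 and $\sum_\beta\mu(\beta)\le m$.

Now $|S|=O(h(p))=O(h(q))$ and $|B_0|\le\min(m,q)$. If $q\le m$, the bound is $O(mq^{11d-1}h(q))$. If $q>m$, it is $O(m^{12d}h(q)/q^d)$. Both are $O(m^{11d}h(m))$ by the assumptions on $h$. ∎

We can now describe $A$. Its field-like fibres cost $O(m^{K+11d}h(m))$ bits in total. By Proposition 2, the other fibres contain at most $m^{K+9d}+m^K$ pairs, which can be listed with $O(m^{K+9d}\log m)$ bits. Hence
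$$C_\Pi(m)=O\big(m^{K+11d}h(m)\big).$$
Together with A.2, this proves Theorem 2 with $k_0=6n+11d$. ∎

### A.4 Rigidity (Proposition 2)

Let $T$ be any set of at least $m^{K-j}$ tuples $t$ with $|A(t)|\ge m^{3j/4}$. It suffices to find $t\in T$ with $A(t)$ field-like. We write $u\lesssim v$ for $u\le m^{O(\eta)}v$, where the implied constant depends only on $d$.

**Step 1 (a set with small sumsets).** Say that $c\in V^5$ *fits* $x\in V$ if $\sigma(c)$ and $x+c_1,\dots,x+c_5$ are all named. It fits a tuple if it fits every entry. By (A1), in each $t\in T$ every $c^i$ fits $\bar x=(x_1,\dots,x_n)$.

At most $m^{K-\eta n}\le|T|/2$ members of $T$ have an $\bar x$ fitted by fewer than $m^{5-\eta}$ five-tuples. Discard them, and fix the most frequent value of the coordinates other than $\bar x$. This leaves a set $T_1\subseteq V^n$ with $|T_1|\ge m^{n-j}/2$. We identify its members with the corresponding tuples $t$.

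Draw $(j+6)/\eta$ independent uniform elements of $[m]^5$, and let $X$ be the set of $x\in V$ fitted by all of them. A draw outside $V^5$ fits nothing. Then
$$\mathbb E\,|T_1\cap X^n|\ge m^{n-2j-6}/2.$$
Call a member of $V^5$ *bad* if fewer than $m^{5-2\eta}$ five-tuples fit it. The probability that $X^5$ contains a bad tuple is at most $m^5m^{-2(j+6)}=m^{-2j-7}$. So we can fix $X$ with no bad tuple and with $T_2=T_1\cap X^n$ of size at least $m^{n-2j-7}$. We claim that
$$|X|\ge m^{1-\eta},\qquad|X+X+X-X-X|\le m^{1+2\eta}.\tag{2}$$

The first bound follows from $|X|^n\ge|T_2|$. For the second, represent each class of the sumset as $\sigma(x)$ with $x\in X^5$. Each $c$ that fits $x$ yields names $z_s\equiv x_s+c_s$ and $z_0\equiv\sigma(c)$. These six names determine the class, which is that of $\sigma(z)-z_0$, and then they determine $c$. So each class accounts for at least $m^{5-2\eta}$ of the at most $m^6$ lists of names. This proves (2).

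**Step 2 (choosing the fibre).** Put $T_{\bar a}=\{t\in T_2:(\bar a,t)\in A\}$. The intersections $T_{\bar a}\cap T_{\bar a'}$ of size less than $m^{n-4j-8}$ together cover at most $m^{n-2j-8}<|T_2|$ tuples. Choose an uncovered $t\in T_2$. Let $Y=A(t)$, and let $B$ be its set of coordinates. Then
$$|T_{\bar a}\cap T_{\bar a'}|\ge m^{(1-\eta)n}\qquad\text{for all }\bar a,\bar a'\in Y.\tag{3}$$
We will show that $Y$ is field-like.

A *multiplier* is a polynomial in $B$ of size at most $D_2$. Put $H=X-X$ and $2H=H+H$. For a set $\mathcal R$ of multipliers, define
$$\ker\mathcal R=\{\delta\in2H:r\delta\equiv0\text{ for all }r\in\mathcal R\}.$$
Let $\iota(\mathcal R)$ be the number of classes of the equivalence relation $x-x'\in\ker\mathcal R$ on $X$. The sums of a class representative and a kernel element are pairwise distinct, so (2) gives
$$\iota(\mathcal R)\,|\ker\mathcal R|\le m^{1+2\eta}.\tag{4}$$

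For distinct $\bar a,\bar a'\in Y$, regard $\bar a-\bar a'$ as a set of $j$ multipliers. By (A2), no two tuples in $T_{\bar a}\cap T_{\bar a'}$ are coordinatewise equivalent for this set. So $\iota(\bar a-\bar a')\ge m^{1-\eta}$ by (3), and
$$|\ker(\bar a-\bar a')|\le m^{3\eta}.\tag{5}$$

**Step 3 (covering).** Call a set *thin* if it lies in $\lesssim1$ translates of $H$ by polynomials of bounded size.

We recall Ruzsa's argument. Given $U$ and $X'$, take a maximal $F\subseteq U$ whose translates $f+X'$ are pairwise disjoint. Then $|F|\le|U+X'|/|X'|$ and $U\subseteq F+X'-X'$. With $U=2H$ and $X'=X$, this shows that $2H$ is thin.

Let $a\in B$ be a coordinate of $\bar a\in Y$. By (A1) and (3), the polynomial $ax+y$ is named for at least $|T_{\bar a}|^{2/n}\ge m^{2-2\eta}$ pairs $(x,y)\in X^2$. At least $m^{1-2\eta}$ of these pairs have the same name. Their first entries are distinct, and form a set $X'$ with $a(X'-X')\subseteq H$. Ruzsa's argument with $U=H$ and this $X'$ shows that $aH$ is thin.

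Thus thinness survives boundedly many sums, negations and multiplications by members of $B$. Since $X$ is thin, so is $rX$ for every multiplier $r$. We obtain:

> **(T)** For each multiplier $r$, the set $X$ splits into $\lesssim1$ cells such that $r(x-x')\in2H$ whenever $x$ and $x'$ share a cell.

**Step 4 (generic differences).** For $\delta\in H$, let $Y_\delta=\{\bar a\in Y:a_l\delta\in2H\text{ for all }l\}$. Call $\delta$

- *popular* if $|Y_\delta|\ge m^{-1/20}|Y|$;
- *free* if $\bar a\mapsto\bar a\delta$ is injective on $Y$;
- *generic* if it is both.

Suppose $\delta$ is popular but not free, say $\delta\in\ker(\bar a-\bar a')$ with $\bar a\ne\bar a'$. For $\bar b\in Y_\delta$, every $b_l\delta$ lies in the same kernel. By (5), the vector $\bar b\delta$ takes at most $m^{3j\eta}$ values. By Cauchy–Schwarz, $\delta\in\ker(\bar b-\bar b')$ for $\gtrsim m^{-1/10}|Y|^2$ pairs of distinct $\bar b,\bar b'\in Y$. Applying (5) to these pairs shows that there are $\lesssim m^{1/10}$ such $\delta$. We deduce:

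> **(G)** Every $X_1\subseteq X$ with $|X_1|\ge m^{1/4}$ contains $\gtrsim|X_1|^2$ pairs with generic difference.

Indeed, for each $\bar a\in Y$ take the common refinement of the partitions (T) for its coordinates. By Cauchy–Schwarz, $\bar a\in Y_{x-x'}$ for $\gtrsim|X_1|^2$ pairs from $X_1$. So the average of $|Y_{x-x'}|/|Y|$ over pairs is $\gtrsim1$, and $\gtrsim|X_1|^2$ pairs have popular difference. Each $\delta$ arises from at most $|X_1|$ pairs. Hence only $\lesssim m^{1/10}|X_1|$ of these pairs have a difference that is not free, which is negligible.

**Step 5 (a prime ideal).** For any set $\mathcal R$ of multipliers,
$$\iota(\mathcal R)\le m^{0.7}\ \Longrightarrow\ \ker\mathcal R\text{ contains a generic }\delta\ \Longrightarrow\ \iota(\mathcal R)\le m^{1/3}.\tag{6}$$
For the first implication, apply (G) to a largest class. For the second, the vectors $\bar a\delta$ with $\bar a\in Y_\delta$ are distinct and have entries in $\ker\mathcal R$. So $|\ker\mathcal R|\ge|Y_\delta|^{1/j}\ge m^{0.7}$, and (4) applies.

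The three conditions in (6) are therefore equivalent. Call $\mathcal R$ *null* if they hold. The union of two null sets has $\iota\le m^{2/3}<m^{0.7}$, so it is null. Adding one element at a time, we find that the finite set $\mathfrak p$ of all individually null multipliers is null. Fix a generic $\tau=y-y'$ in its kernel. By (6), every multiplier $r$ satisfies
$$r\in\mathfrak p\iff r\tau\equiv0.\tag{7}$$
Thus $\mathfrak p$ obeys the ideal laws as long as the polynomials involved are multipliers. Also $1\notin\mathfrak p$, since $\iota(1)=|X|$.

Next, suppose that $r,s\notin\mathfrak p$ and that $rs$ is a multiplier. Since $\iota(s)>m^{0.7}$, some cell of (T) for $s$ contains $\gtrsim m^{0.7}$ elements $x$ with distinct values $sx$. At most $|\ker r|\le m^{0.3+2\eta}$ of them share a value of $rsx$. So $\iota(rs)\gtrsim m^{0.4}$, and $rs\notin\mathfrak p$.

Finally, take $N$ multipliers of size at most $D_2/2$ that are distinct modulo $\mathfrak p$. For each such $r$, apply (G) to a largest cell of (T). This gives $\gtrsim m^2$ pairs whose difference $\delta$ is generic and has $r\delta\in2H$. Hence a single generic $\delta$ serves $\gtrsim N$ of the multipliers. By (6), their products with $\delta$ are distinct. Therefore
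$$N\lesssim|2H|\lesssim m.\tag{8}$$

**Step 6 (the field).** Let $B_0\subseteq B$ be a set of representatives modulo $\mathfrak p$. Since $\tau$ is free, distinct members of $Y$ remain distinct modulo $\mathfrak p$. Hence $|B_0|\ge m^{3/4}$.

A *fraction* is a pair $(r,s)$ of multipliers of size at most $D_1$ with $s\notin\mathfrak p$. Identify $(r,s)$ with $(r',s')$ when $rs'-r's\in\mathfrak p$. By Step 5 and $D_2\gg D_1$, this is an equivalence relation. Let $Q$ be its set of classes.

Given a fraction $(r,s)$, apply (8) and Cauchy–Schwarz to the multipliers $sb-rb'$ with $b,b'\in B_0$. We get $\gtrsim|B_0|^4/m$ quadruples with
$$s(b_1-b_2)-r(b_3-b_4)\in\mathfrak p.$$
If $b_3=b_4$ then $b_1=b_2$, so only $|B_0|^2$ of these quadruples are degenerate. This is negligible, as $|B_0|^2\ge m^{3/2}$. Every class is thus represented as $(b_1-b_2,\,b_3-b_4)$ by $\gtrsim|B_0|^4/m$ quadruples. Consequently $|Q|\lesssim m$, and in particular $|Q|\le m^{1.05}$.

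Every class has a representative of size at most $2$, so the usual formulas define sums and products on all of $Q$. The usual verification for a field of fractions applies. Independence of representatives uses polynomials of size at most $4D_1^4$. On representatives of size at most $2$, each field axiom involves only fractions of size at most $D_1$. So $Q$ is a finite field.

Let $\varphi(b)$ be the class of $(b,1)$. This map is injective on $Y$. If $P$ is a polynomial in $B$ of size at most $D_1$, then building $P$ term by term shows that its value under $\varphi$ is the class of $(P,1)$. By (7),
$$P\text{ vanishes under }\varphi\iff P\tau\equiv0.\tag{9}$$

**Step 7 (running the checker).** By Lemma 1, we can choose for each element of $Q$ a tuple $u\in B^{12}$ such that $\hat u$ takes that value under $\varphi$. Put $S=\operatorname{val}(\varphi(Y))$.

By (9), the replacement of every true input atom of $\Gamma$ holds in the model, on these tuples and with parameters $y,y'$. For $u\ne v$, choose $w$ representing $(u-v)^{-1}$. For $S$, use the atom $M(\bar a^\circ)$ supplied by (A1). Every derivation of $\Gamma$ over $Q$ therefore lifts to the model.

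If $S$ were not an independent set of $G_p$, the model would contain $\mathsf{fail}(y,y')$, and so $\tau\equiv0$. By (7), this contradicts $1\notin\mathfrak p$. Hence $Y$ is field-like. ∎

### A.5 From admissible functions to graphs (Theorem 1(ii))

We use the following consequence of the PCP theorem [1], error reduction by expander walks [11], and the reduction of [6].

*For every NP language $\Lambda$ and every integer $\gamma$, a polynomial-time algorithm maps each nonempty word $w$ to a graph $F_w$ and a polynomially bounded integer $R_w\ge1$. If $w\in\Lambda$, then $\operatorname{ind}(F_w)=R_w$. Otherwise $\operatorname{ind}(F_w)\le R_w/|w|^\gamma$.*

Here $R_w$ is the number of random strings of the verifier.

By monotonicity and doubling, choose $\gamma$ such that $f(y)/f(x)=O((y/x)^\gamma)$ for $y\ge x$, and $f(p)\le p^\gamma$ for $p\ge2$. Apply the reduction for the language of Definition 1 to the words $w=1^p01^v$ with $1\le v\le p^\gamma$. Choose an integer $a$ such that always $R_w\le p^a$.

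Replace each vertex of $F_w$ by $v\lceil p^a/R_w\rceil$ mutually nonadjacent copies. If $v\le f(p)$, the independence number now lies in $[vp^a,2vp^a]$. Otherwise it is at most $2p^a$. Take the disjoint union of these graphs over $v$, and add all edges between different graphs. The result has independence number between $p^af(p)$ and $2p^af(p)$.

Choose $d\ge a+\gamma$ so that there are at most $p^d$ vertices, and pad with looped vertices to obtain $G_p$. Theorem 2 applies with $h(m)=m^af(m)$. It gives the claim for every $k\ge k_0+a$. ∎

### A.6 Exponents (Corollaries 1 and 2)

Let $e(0)=0$ and $e(i+1)-e(i)\in\{0,1\}$, with $e(i)$ computable in time polynomial in $i$. Put $h_1(m)=2^{e(\lfloor\log_2m\rfloor)}\le m$. Let $G_p$ have a loop at every vertex outside $\{0,\dots,h_1(p)-1\}^d$, and no other edges. Theorem 2 applies with $h=h_1^d$ and $b=3$. So for every $k\ge k_0(d,3)$, a threshold independent of $e$, some program satisfies
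$$\frac{\log C_\Pi(m)}{\log m}=k+d\,\frac{e(i)}{i}+o(1),\qquad i=\lfloor\log_2m\rfloor.\tag{10}$$

*Proof of Corollary 1.* The integer $|\Omega_\Pi(m)|$ is computable, so every exponent is the limit of a computable sequence of rationals.

Conversely, let $\alpha=k+\beta$ be such a limit, with $k\ge k_0(1,3)$ an integer and $0\le\beta<1$. Run an algorithm that prints rationals tending to $\beta$. Let $\beta_i$ be the last one printed within $i$ steps, or $0$ if there is none. Increase $e$ at step $i$ exactly when $e(i)<\beta_i\,i$. Then $e(i)/i\to\beta$, and (10) with $d=1$ gives exponent $\alpha$. ∎

*Proof of Corollary 2.* Take $d=g$ and $k=k_0(g,3)$. Increase $e$ at step $i$ exactly when $(2s)!\le i<(2s+1)!$ for some $s$. Then $e(i)/i$ has lower limit $0$ and upper limit $1$, which proves the first claim.

Given a Turing machine, instead increase $e$ at step $i$ exactly when the machine has halted within $i$ steps. The resulting program is computable from the machine. Its exponent is $k+g$ if the machine halts and $k$ otherwise. An approximation with error less than $g/2$ would therefore decide the halting problem. ∎
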